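# On arcs of stationary points and the Borel hierarchy

Claude

*Autonomous unpublished manuscript*

Fix a closed convex cone $S\subset\mathbb C^n$ of real dimension $d\ge2$ and a vector $e$ interior to its polar. For a continuous map $g$, let $T$ consist of the stationary points of $g$ on all the truncations $\{x\in S:\operatorname{re}(e,x)\le r\}$. Eaves asked when such points can be joined by arcs, and Nanda and Nanda showed that strict monotonicity suffices. For monotone, and more generally pseudomonotone, $g$ we give a necessary and sufficient condition for $T$ to be arcwise connected. We prove that no condition lower in the Borel hierarchy can replace it: the property is $\Pi^0_{2d-1}$-complete, even among gradients of $C^\infty$ convex functions. For one fixed monotone complex affine map on $\mathbb C^n$, $n\ge2$, it is a $\Pi^0_{4n-5}$-complete property of the cone. For unrestricted smooth maps and $d\ge3$, the existence of an arc in $T$ from the origin to a solution of the complementarity problem is not a Borel property.

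## 1. Introduction

Let $S$ be a closed convex cone in $\mathbb C^n$ whose real span has dimension $d\ge 2$, and put
$$S^*=\{y:\operatorname{re}(x,y)\ge0\text{ for all }x\in S\}.$$
The real orthant $\mathbb R^d_+\subset\mathbb C^d$ is a special case. Fix $e\in\operatorname{int}S^*$ and write
$$\ell(x)=\operatorname{re}(e,x),\qquad D_r=\{x\in S:\ell(x)\le r\}\quad(r\ge0).$$
Each $D_r$ is compact and convex. For a continuous $g:\mathbb C^n\to\mathbb C^n$, the stationary points of $(D_r,g)$ form the set
$$T_r=T_r(g)=\{x\in D_r:\operatorname{re}(g(x),y-x)\ge0\text{ for all }y\in D_r\},$$
and we put $T=\bigcup_{r\ge0}T_r$. By a *solution* we mean a solution of the complementarity problem
$$x\in S,\qquad g(x)\in S^*,\qquad \operatorname{re}(g(x),x)=0 .$$
The map $g$ is *monotone* on $S$ if $\operatorname{re}(g(x)-g(y),x-y)\ge0$ for $x,y\in S$, and *strictly monotone* if the inequality is strict for $x\ne y$. It is *pseudomonotone* on $S$ if, for $x,y\in S$, $\operatorname{re}(g(x),y-x)\ge0$ implies $\operatorname{re}(g(y),y-x)\ge0$. Monotone maps are pseudomonotone.

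We say that $g$ has the *arc property* if some arcwise connected subset of $T$ meets every $T_r$. For pseudomonotone $g$ we shall see that this holds exactly when $T$ itself is arcwise connected.

Lemke's theorem [10] gives the arc property for affine maps on the orthant. For continuous maps Eaves [5] obtained a connected set, showed that arcwise connectedness may fail, and asked which conditions ensure it. Nanda and Nanda [12] extended the connectedness theorem to the present setting and answered the question in part. They proved that if $g$ is strictly monotone, then $T_r$ is a single point which moves continuously with $r$. For generic data in smooth problems, homotopy paths can be obtained from Sard's theorem [4]. In the other direction, convex optimization problems can have badly behaved solution paths [2], or no continuous selection of solutions [1].

Our purpose is to determine how simple a complete answer to Eaves' question can be. In a metrizable space, $\Pi^0_1$ is the class of closed sets, $\Sigma^0_k$ consists of the complements of $\Pi^0_k$ sets, and $\Pi^0_{k+1}$ consists of the countable intersections of $\Sigma^0_k$ sets. A $\Pi^0_{2m+1}$ condition is thus a closed condition preceded by $m$ pairs of integer quantifiers, "for every $i$ there is a $j$". A set is *complete* for a class if it belongs to the class and every subset of $2^{\mathbb N}$ in the class is its preimage under a continuous map. A $\Pi^0_k$-complete set is not $\Sigma^0_k$, and so lies in no lower class. A complete analytic set is not Borel. For these facts see [9].

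Continuous maps carry the topology of locally uniform convergence, and $C^\infty$ maps that of locally uniform convergence of all derivatives. Smoothness and gradients are understood in the real sense.

We first characterize the arc property for pseudomonotone maps by $d-1$ iterated lower limits (Theorem 3.1), and describe the compact sets which occur as $T$ for such maps (Theorem 3.2). Our main result, Theorem 3.3, is that for these maps the arc property is $\Pi^0_{2d-1}$-complete, and remains so for smooth convex gradients. Once the word "strictly" is removed from the hypothesis of [12], therefore, each additional real dimension forces two more quantifiers into any characterization. Theorem 3.4 shows that the same growth occurs for a single affine map when the cone varies. In particular, Lemke's theorem does not extend to the cones of [12]. Theorem 3.5 shows that for general maps there is no Borel characterization when $d\ge3$.

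The upper bounds rest on Brown's theorem on derived mappings [3], which we apply on the split half-line. Brown also showed that his number of derivations is optimal, but this does not exclude simpler criteria of another kind. The use of completeness to exclude simple characterizations is standard; see [6, 9]. The closest results of this type known to us are at non-Borel levels. Ajtai and Becker proved that path connectedness of compact subsets of $\mathbb R^3$ is $\Pi^1_2$-complete (see [9, 37.11]), and Theorem 3.5 is in the spirit of their work. Zhang and Pandey [13] obtained complete analytic sets from continuous selections with prescribed graph dimension. The new feature here is that convexity stops the complexity at a finite level, which the dimension determines exactly.

## 2. Preliminary results

The sets $T_r$ are nonempty [7], and $T_0=\{0\}$. Since $D_r=rD_1$, the set $\{(g,r,x):x\in T_r(g)\}$ is closed. We shall also use the following facts.

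**(2.1)** If $x\in T_r$ and $\ell(x)\le s\le r$, then $x\in T_s$.

**(2.2)** If $x\in T_r$ and $\ell(x)<r$, then $x$ is a solution [12, Lemma 2.5]. A solution $x$ lies in $T_r$ for all $r\ge\ell(x)$.

**(2.3)** If $g$ is pseudomonotone on $S$, then $T_r$ is convex, since it equals $\{x\in D_r:\operatorname{re}(g(y),y-x)\ge0\text{ for all }y\in D_r\}$ (see [8]).

A function on an interval is *regulated* if all its one-sided limits exist and are finite. Such functions are conveniently handled on the split half-line
$$X=\{r^+:r\ge0\}\cup\{r^-:r>0\}.$$
For $J=[a,b]$ with $0\le a<b$, put
$$\hat J=\{r^+:a\le r<b\}\cup\{r^-:a<r\le b\}.$$
These sets form a base of compact open sets for a paracompact Hausdorff topology on $X$. If $f$ is regulated on $[0,\infty)$, its one-sided limits define a continuous function on $X$. Conversely, if $\varphi$ is continuous on $X$, then $r\mapsto\varphi(r^+)$ is regulated.

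We regard a set-valued map $F$ on $[0,\infty)$ as a map on $X$ by putting $F(r^\pm)=F(r)$. If $F$ has closed graph, it has a regulated selection on $[0,\infty)$ if and only if it has a continuous selection on $X$. We write $T_\bullet$ for the map $r\mapsto T_r$.

**LEMMA 2.1.** *(a) If $g$ has the arc property, then $T_\bullet$ has a regulated selection.*

*(b) If $T_\bullet$ has a regulated selection and every $T_r$ is convex, then $T$ is arcwise connected.*

*Proof.* (a) There is a continuous $\gamma:[0,\infty)\to T$ with $\gamma(j)\in T_j$ for $j=0,1,2,\dots$. Suppose that $\gamma(s)\in T_R$ and $r\le R$. Then $\gamma([0,s])$ meets $T_r$ by (2.1): take $\gamma(s)$ itself if $\ell(\gamma(s))\le r$, and otherwise an earlier point at which $\ell=r$. Hence
$$\tau(r)=\min\{s:\gamma(s)\in T_r\}$$
is finite and nondecreasing, and $\gamma\circ\tau$ is a regulated selection.

(b) Let $\varphi$ be a continuous selection on $X$. List as $r_1,r_2,\dots$ the countably many $r>0$ with $\varphi(r^-)\ne\varphi(r^+)$, and put
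$$\sigma(r^-)=r+\sum_{r_i<r}2^{-i},\qquad \sigma(r^+)=r+\sum_{r_i\le r}2^{-i}.$$
Then $\sigma$ is continuous on $X$, and $\varphi$ is constant on its fibres. Let $J=[0,R]$. As $\hat J$ is compact, $\varphi=\gamma\circ\sigma$ on $\hat J$ for a continuous function $\gamma$ on $\sigma(\hat J)$.

The bounded complementary intervals of $\sigma(\hat J)$ are the intervals $(\sigma(r_i^-),\sigma(r_i^+))$ with $r_i<R$. Extend $\gamma$ affinely over each of them. The extension is continuous, and its new values lie in the convex sets $T_{r_i}$. We obtain a path in $T$ which starts at $0$ and meets $T_r$ for all $r\le R$. Every point of such a $T_r$ is joined to this path by a segment in $T_r$, and $R$ is arbitrary. ∎

Let $F$ map a topological space to the closed subsets of a euclidean space, with empty values allowed. Following [3], define its *derived maps* by $F^{(0)}=F$ and
$$F^{(k+1)}(p)=\{y\in F^{(k)}(p):\operatorname{dist}(y,F^{(k)}(q))\to0\text{ as }q\to p\}.$$
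Their values are closed, and are convex if those of $F$ are. The map $F$ is lower semicontinuous exactly when $F^{(1)}=F$. The next result is due to Brown [3]. We include a proof because the exact number of derivations matters here.

**PROPOSITION 2.2.** *Let $F$ take closed convex values in an $m$-dimensional real affine space. If $F^{(m)}$ has no empty value, then $F^{(m)}$ is lower semicontinuous. Consequently, on a paracompact Hausdorff space, $F$ has a continuous selection if and only if $F^{(m)}$ has no empty value.*

*Proof.* We make two observations.

(i) If $U$ is open and convex, then $(F\cap\overline U)^{(k)}(p)\supset F^{(k)}(p)\cap U$.

(ii) If $F^{(k)}(p)$ has points strictly on both sides of a hyperplane $H$, then $(F\cap H)^{(k)}(p)\supset F^{(k)}(p)\cap H$.

The first is immediate by induction on $k$. For the inductive step of the second, take $y,y_1,y_2\in F^{(k+1)}(p)$ with $y\in H$ and $y_1,y_2$ on opposite sides of $H$. For $q$ near $p$, the set $F^{(k)}(q)$ contains points $y',y_1',y_2'$ which tend to these as $q\to p$. One of the segments $[y',y_1']$, $[y',y_2']$ meets $H$ at a point tending to $y$. By the inductive hypothesis this point lies in $(F\cap H)^{(k)}(q)$, which proves (ii).

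We now use induction on $m$, the case $m=0$ being trivial. Let $y\in F^{(m)}(p)$ and $\varepsilon>0$. Choose an open neighbourhood $V$ of $p$ on which $F^{(m-1)}$ meets the open ball $B(y,\varepsilon)$. It suffices to show that $\operatorname{dist}(y,F^{(m)}(q))\le2\varepsilon$ for $q\in V$.

Take $y'\in F^{(m)}(q)$; we may assume $|y'-y|>2\varepsilon$. On some open $V'$ with $q\in V'\subset V$, the map $F^{(m-1)}$ also meets $B(y',\varepsilon)$. Let $U$ be the convex hull of the two balls. Let $H$ be the hyperplane which cuts $[y,y']$ orthogonally at distance $\varepsilon$ from $y$, and put $G=F\cap\overline U\cap H$.

By (i), and by (ii) applied to $F\cap\overline U$, the map $G^{(m-1)}$ has no empty value on $V'$. Since $\dim H=m-1$, it is lower semicontinuous there. Thus
$$\emptyset\ne G^{(m-1)}(q)=G^{(m)}(q)\subset F^{(m)}(q)\cap\overline U\cap H,$$
and $\overline U\cap H$ lies within distance $\sqrt2\,\varepsilon$ of $y$. This proves the first assertion.

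A continuous selection of $F$ is a selection of every $F^{(k)}$. Conversely, Michael's theorem [11] states that a lower semicontinuous map from a paracompact Hausdorff space to the nonempty closed convex subsets of a Banach space has a continuous selection. Apply it to $F^{(m)}$. ∎

**LEMMA 2.3.** *Let $Z$ be metrizable, and let $F_z(r)\subset\mathbb R^m$ be given for $z\in Z$ and $r\ge0$. Suppose that $\{(z,r,y):y\in F_z(r)\}$ is closed, and that for each $R$ the sets $F_z(r)$ with $z\in Z$, $r\le R$ lie in one ball. Then for every $k\ge0$ the set*
$$\{z:F_z^{(k)}\text{ has no empty value on }X\}$$
*is $\Pi^0_{2k+1}$.*

*Proof.* First note that
$$F_z^{(k+1)}(r^+)=\{y:\operatorname{dist}(y,F_z^{(k)}(s^\pm))\to0\text{ as }s\to r,\ s>r\},\tag{2.4}$$
where the limit is required for both signs, and similarly at $r^-$. Indeed, a point $y$ of the right side satisfies the same condition with any $j\le k$ in place of $k$. It lies in $F_z(r)$ because the graph is closed, and hence successively in $F_z^{(1)}(r^+),\dots,F_z^{(k+1)}(r^+)$.

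By a rational interval we mean a nondegenerate compact interval in $[0,\infty)$ with rational ends. For such an interval $J$ and a closed ball $B$, put
$$A_k(J,B)=\{z:F_z^{(k)}(p)\cap B\ne\emptyset\text{ for all }p\in\hat J\}.$$
The set in the lemma is a countable intersection of sets $A_k(J,B)$, so it suffices to prove that these are $\Pi^0_{2k+1}$. The set $A_0(J,B)$ is closed because $B$ is compact.

Assume the assertion for $k$. For each $i\ge1$ choose a finite set $E_i\subset B$ such that every point of $B$ is at distance less than $1/i$ from $E_i$. Call a rational interval $J'\subset J$ *$i$-bad for $z$* if
$$z\notin A_k\big(J',\overline B(c,2/i)\big)\quad\text{for all }c\in E_i .$$
This is a $\Sigma^0_{2k+1}$ condition on $z$. We claim that $z\in A_{k+1}(J,B)$ if and only if

**(2.5)** for every $i$ there is an $N$ such that $J$ does not contain $N$ pairwise disjoint intervals which are $i$-bad for $z$.

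For fixed $i$ and $N$ the last clause is $\Pi^0_{2k+1}$, since there are only countably many $N$-tuples of rational intervals. Thus (2.5) is $\Pi^0_{2k+3}$, and the claim will complete the induction.

Let $z\in A_{k+1}(J,B)$ and fix $i$. Each $p\in\hat J$ has a basic neighbourhood $\hat I$ throughout which $F_z^{(k)}$ meets one fixed ball $\overline B(c,2/i)$ with $c\in E_i$. Finitely many such neighbourhoods cover $\hat J$. If $J'\subset J$ contains no end of the corresponding intervals $I$, then $\hat{J'}$ lies in one of the sets $\hat I$, and $J'$ is not $i$-bad. The number of disjoint $i$-bad intervals is therefore at most the number of these ends. This gives (2.5).

Conversely, assume (2.5) and let $r^+\in\hat J$. For each $i$ there is a $\delta_i>0$ such that $(r,r+\delta_i)$ lies in $J$ and contains no $i$-bad interval. Otherwise we could choose infinitely many disjoint ones, each closer to $r$ than the last. Exhaust $(r,r+\delta_i)$ by an increasing sequence of rational intervals. Since $E_i$ is finite, there is a single $c_i\in E_i$ such that $F_z^{(k)}(s^\pm)$ meets $\overline B(c_i,2/i)$ for all $s\in(r,r+\delta_i)$. By (2.4), any limit point of the sequence $(c_i)$ lies in $F_z^{(k+1)}(r^+)\cap B$. Points $r^-$ are treated in the same way. ∎

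We turn to the construction behind the lower bounds. Let $\Omega$ be a compact metric space. A family of sets $(K_\alpha)_{\alpha\in\Omega}$ is called *compact* if $\{(\alpha,x):x\in K_\alpha\}$ is compact. An *$m$-block* is a compact set $K\subset[0,1]\times[0,1]^m$ whose sections
$$K(t)=\{y:(t,y)\in K\}\qquad(0\le t\le1)$$
are nonempty and convex, with $K(0)=K(1)=\{0\}$. A selection of $K$ means a selection of $t\mapsto K(t)$.

**LEMMA 2.4.** *Let $m\ge1$ and let $P\subset\Omega$ be $\Pi^0_{2m+1}$. There is a compact family of $m$-blocks $(K_\alpha)$ such that $K_\alpha$ has a continuous selection if $\alpha\in P$, and has no regulated selection if $\alpha\notin P$.*

*Proof.* We use induction on $m$. The idea is that a new coordinate allows an obstacle to be passed by a detour of fixed height, while a regulated function can make only finitely many such detours. Write points of $\mathbb R^m$ as $(u,s)\in\mathbb R^{m-1}\times\mathbb R$, call $s$ the *height*, and put $v=(0,1)$.

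Let $Q\subset\Omega$ be $\Pi^0_{2m-1}$. If $m\ge2$, let $(H_\alpha)$ be the family of $(m-1)$-blocks given for $Q$ by the inductive hypothesis. If $m=1$, then $Q$ is closed, and we take the compact family with $H_\alpha=[0,1]\times\mathbb R^0$ for $\alpha\in Q$ and $H_\alpha=\emptyset$ otherwise. Let $L_\alpha$ be the union of the three sets
$$\{(t,sv):t\in[0,\tfrac13]\cup[\tfrac23,1],\ 0\le s\le3\min(t,1-t)\},$$
$$[\tfrac13,\tfrac23]\times\{v\},$$
$$\{(t,(1-s)u,s):t\in[\tfrac13,\tfrac23],\ u\in H_\alpha(3t-1),\ 0\le s\le1\}.$$
For $\frac13<t<\frac23$ its section is the convex hull of $v$ and $H_\alpha(3t-1)\times\{0\}$. At $t=\frac13$ and $t=\frac23$ the section is $[0,v]$. Thus $(L_\alpha)$ is a compact family of $m$-blocks, with the following properties.

(a) $L_\alpha$ always has the continuous selection $t\mapsto\min(1,3t,3-3t)\,v$.

(b) If $\alpha\in Q$, then $L_\alpha$ has a continuous selection of height $0$. It follows a selection of $H_\alpha$ on the middle third and vanishes elsewhere.

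(c) If $\alpha\notin Q$, then every regulated selection $(u(t),s(t))$ of $L_\alpha$ has $\sup s=1$. Otherwise $u/(1-s)$ on the middle third would give a regulated selection of $H_\alpha$.

Now write
$$P=\bigcap_{i\ge1}\bigcup_{j\ge1}Q_{ij},$$
with each $Q_{ij}$ in $\Pi^0_{2m-1}$. This class is closed under finite unions, so we may assume $Q_{ij}\subset Q_{i,j+1}$. Let $L^{ij}_\alpha$ be the blocks just constructed for $Q=Q_{ij}$. For each $i$ choose disjoint nondegenerate closed intervals $I_{i1},I_{i2},\dots$ in $(2^{-i},2^{1-i})$ which converge to the point $2^{-i}$.

Define $K_\alpha$ as follows.

- Over $I_{ij}$, place the image of $L^{ij}_\alpha$ under the affine map which carries $[0,1]$ increasingly onto $I_{ij}$ and sends $(u,s)$ to $(2^{-i-j}u,\,2^{-i}s)$.
- At $t=2^{-i}$, $i\ge1$, put $K_\alpha(t)=[0,2^{-i}v]$.
- At all other $t$, put $K_\alpha(t)=\{0\}$.

If $i$ is fixed and $j\to\infty$, points over $I_{ij}$ accumulate only in $\{2^{-i}\}\times[0,2^{-i}v]$. If $i\to\infty$, points over $[2^{-i},2^{1-i})$ tend to the origin. Both statements are uniform in $\alpha$. Also, $0\in K_\alpha(t)$ whenever $t$ is not interior to some $I_{ij}$. Hence $(K_\alpha)$ is a compact family of $m$-blocks.

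Let $\alpha\in P$. On $I_{ij}$ use the selection from (b) if $\alpha\in Q_{ij}$, and that from (a) otherwise. Use $0$ elsewhere. Each piece vanishes at the ends of its interval. Its coordinates are at most $2^{-i}$, and for each $i$ they are at most $2^{-i-j}$ for all but finitely many $j$. For any $\varepsilon>0$, therefore, only finitely many pieces exceed $\varepsilon$. The selection is thus a uniform limit of continuous functions.

Let $\alpha\notin P$. Then for some $i$ we have $\alpha\notin Q_{ij}$ for all $j$. By (c), a regulated selection of $K_\alpha$ would have height greater than $2^{-i-1}$ somewhere in each $I_{ij}$, and height $0$ at the ends of each $I_{ij}$. It would then have no right limit at $2^{-i}$, a contradiction. ∎

The *slices* of a set $K\subset S$ are the sets $K\cap\{\ell=r\}$.

**LEMMA 2.5.** *Let $(K_\alpha)_{\alpha\in\Omega}$ be a compact family of subsets of $S$ with convex slices and with $\ell(K_\alpha)=[0,\rho]$. There are $C^\infty$ functions $\psi_\alpha\ge0$ on $\mathbb C^n$, depending continuously on $\alpha$, such that $\psi_\alpha^{-1}(0)=K_\alpha$, the function*
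$$f_\alpha=(\ell-\rho)^2+\psi_\alpha$$
*is convex, and*
$$T_r(\nabla f_\alpha)=K_\alpha\cap\{\ell=\min(r,\rho)\}\qquad(r\ge0).\tag{2.6}$$
*If no slice of $K_\alpha$ has more than one point, then $f_\alpha$ is strictly convex.*

*Proof.* Enumerate the functions
$$u_k(x)=\operatorname{re}(a_k,x)+c_k+M_k\ell(x)^2$$
for which $c_k$, $M_k$ and the real coordinates of $a_k$ are rational. We claim that if $x\notin K_\alpha$, then
$$u_k(x)>0\quad\text{and}\quad u_k<0\text{ on }K_\alpha\qquad\text{for some }k.\tag{2.7}$$
Suppose that $(x,\ell(x)^2)$ is a convex combination, with positive weights, of points $(x_j,\ell(x_j)^2)$ with $x_j\in K_\alpha$. Strict convexity of $t^2$ forces the numbers $\ell(x_j)$ to be equal, and then $x\in K_\alpha$ because the slices are convex. So for $x\notin K_\alpha$, the point $(x,\ell(x)^2)$ can be strictly separated from the compact set $\{(y,\ell(y)^2):y\in K_\alpha\}$ by an affine function. The separating functions form an open set, which gives (2.7).

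Since the family is compact, $\{\alpha:u_k<0\text{ on }K_\alpha\}$ is open. Let $w_k:\Omega\to[0,1]$ be continuous and positive exactly on this set. Put $\theta(s)=0$ for $s\le0$ and $\theta(s)=\int_0^s\exp(-1/t)\,dt$ for $s>0$. Then $\theta$ is $C^\infty$, $0\le\theta'\le1$, and $\theta''>0$ on $(0,\infty)$.

Choose $\varepsilon_k>0$ so that $\sum\varepsilon_k|M_k|\le\frac12$, and so that all derivatives of $\varepsilon_k\theta(u_k)$ of order at most $k$ are bounded by $2^{-k}$ on the ball $|x|\le k$. Define
$$\psi_\alpha=\sum_k\varepsilon_kw_k(\alpha)\,\theta(u_k).$$
The series converges in $C^\infty$, uniformly in $\alpha$, and its zero set is $K_\alpha$ by (2.7). For any direction $h$,
$$D^2f_\alpha(x)(h,h)\ \ge\ \ell(h)^2+\sum_k\varepsilon_kw_k(\alpha)\,\theta''(u_k(x))\,\big(Du_k(x)h\big)^2.\tag{2.8}$$
Hence $f_\alpha$ is convex, and $T_r(\nabla f_\alpha)$ is its set of minimizers on $D_r$. Now (2.6) follows because $f_\alpha\ge(\ell-\rho)^2$, with equality exactly on $K_\alpha$.

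Finally, suppose that the slices have at most one point, and consider a line with direction $h\neq0$. If $\ell(h)\ne0$, the right side of (2.8) is positive along the line. If $\ell(h)=0$, the line meets $K_\alpha$ at most once. At each of its other points we may choose $k$ in (2.7) with $\operatorname{re}(a_k,h)\ne0$, and the right side of (2.8) is again positive. Thus $f_\alpha$ is strictly convex. ∎

## 3. The main theorems

Choose $b$ in the relative interior of $S$ with $\ell(b)=1$. Let $W$ be the kernel of $\ell$ in the real span of $S$, so that $\dim W=d-1$. Choose a linear isomorphism $A:\mathbb R^{d-1}\to W$ of norm so small that $b+A[0,1]^{d-1}\subset S$, and put
$$\iota(t,y)=tb+Ay.$$
Then $\ell(\iota(t,y))=t$, and $\iota(t,y)\in S$ whenever $t\ge1$ and $y\in[0,1]^{d-1}$.

We begin with the criterion. By (2.4), the derived maps which occur in it are iterated one-sided lower limits of the sets $T_r$.

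**THEOREM 3.1.** *Let $g$ be continuous, and pseudomonotone on $S$. The following are equivalent:*

*(i) $g$ has the arc property;*

*(ii) $T$ is arcwise connected;*

*(iii) $T_\bullet^{(d-1)}$ has no empty value on $X$.*

*Proof.* Clearly (ii) implies (i). If (i) holds, Lemma 2.1(a) gives a continuous selection of $T_\bullet$ on $X$. This is a selection of every derived map, so (iii) holds.

Assume (iii). Put $\pi(x)=x-\ell(x)b$ and $F(r)=\pi(T_r)\subset W$. The map $F$ has closed graph, and has convex values by (2.3). Induction gives $\pi(T_\bullet^{(k)}(p))\subset F^{(k)}(p)$ for all $k$ and $p$. By Proposition 2.2, $F$ has a regulated selection $f$.

Let $x^*$ be a solution at which $\ell$ is least, and put $r^*=\ell(x^*)$. If there is no solution, put $r^*=\infty$. By (2.2), $T_r\subset\{\ell=r\}$ for $r\le r^*$, and $x^*\in T_r$ for $r>r^*$. The function equal to $rb+f(r)$ for $r\le r^*$ and to $x^*$ for $r>r^*$ is therefore a regulated selection of $T_\bullet$. Lemma 2.1(b) gives (ii). ∎

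**THEOREM 3.2.** *A compact set $K\subset S$ is the set $T$ of some continuous map which is pseudomonotone on $S$ if and only if its slices are convex and $\ell(K)$ is an interval $[0,\rho]$. The map can then be taken to be the gradient of a $C^\infty$ convex function. It can also be taken strictly monotone if no slice has more than one point.*

*Proof.* Let $K=T$ for such a map. By (2.1), $T\cap\{\ell=r\}=T_r\cap\{\ell=r\}$, and this set is convex by (2.3). By [12, Theorem 3.1], some connected subset of $T$ meets every $T_r$. Since the sets $T_r$ are convex, $T$ is connected, and so $\ell(T)=[0,\rho]$ for some $\rho$. The remaining assertions are Lemma 2.5 with $\Omega$ a single point. ∎

In particular, every continuous curve $r\mapsto x_r\in S$, $0\le r\le\rho$, with $\ell(x_r)=r$ is the curve of stationary points of a $C^\infty$ strictly monotone map. The continuity proved in [12, Theorem 3.2] therefore cannot be strengthened to Hölder continuity or to finite length.

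We now come to the main result.

**THEOREM 3.3.** *For every $S$ of dimension $d\ge2$ and every $e\in\operatorname{int}S^*$, the maps with the arc property form a $\Pi^0_{2d-1}$-complete subset of each of the following spaces:*

*(a) the continuous maps which are pseudomonotone on $S$;*

*(b) the continuous maps which are monotone on $S$;*

*(c) the gradients of $C^\infty$ convex functions on $\mathbb C^n$, with the $C^\infty$ topology.*

*This remains true if we keep only the maps which have exactly one solution. In none of these spaces can $d-1$ be replaced by $d-2$ in Theorem 3.1(iii).*

*Proof.* Apply Lemma 2.3 to $F_g(r)=T_r(g)\subset\mathbb R^{2n}$ with $k=d-1$. By Theorem 3.1, the arc property is $\Pi^0_{2d-1}$ in the space (a). The other spaces are continuously included in (a), so the upper bound holds in all of them.

Let $P\subset2^{\mathbb N}$ be $\Pi^0_{2d-1}$, and let $(K_\alpha)$ be given by Lemma 2.4 with $m=d-1$. The sets
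$$\tilde K_\alpha=[0,b]\cup\{\iota(1+t,y):(t,y)\in K_\alpha\}$$
satisfy the hypotheses of Lemma 2.5 with $\rho=2$. That lemma gives a continuous map $\alpha\mapsto g_\alpha=\nabla f_\alpha$ into the space (c), and hence into (a) and (b). By (2.6),
$$T_r(g_\alpha)=\begin{cases}\{rb\},&0\le r\le1,\\ rb+AK_\alpha(r-1),&1\le r\le2,\\ \{2b\},&r\ge2.\end{cases}$$
Thus $2b$ is the only solution, and $T_\bullet(g_\alpha)$ has a regulated selection exactly when $K_\alpha$ has one. By Lemmas 2.1 and 2.4, $g_\alpha$ has the arc property if and only if $\alpha\in P$. This proves completeness.

If $d-2$ derivations characterized the arc property for the maps $g_\alpha$, Lemma 2.3 would show that $P$ is $\Pi^0_{2d-3}$. This is false for a suitable $P$. ∎

By contrast, uniqueness of the stationary point on every $D_r$ is a $\Pi^0_2$ property in all dimensions. Indeed, for each integer $j\ge1$, the maps for which some $T_r$ with $r\le j$ has diameter at least $1/j$ form a closed set.

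Next we fix an affine map and let the cone vary. Let $\mathcal C$ be the space of nonzero closed convex cones $S\subset\mathbb C^n$ with $e\in\operatorname{int}S^*$. We metrize it by the Hausdorff distance between the compact bases $S\cap\{\ell=1\}$.

**THEOREM 3.4.** *Let $n\ge2$, $e=(0,1,0,\dots,0)$ and*
$$g(z)=(z_1-1,0,\dots,0).$$
*The cones on which $g$ has the arc property form a $\Pi^0_{4n-5}$-complete subset of $\mathcal C$.*

*Proof.* Put $m=2n-3$, so that $2m+1=4n-5$. Write $z=(z_1,\xi,y)\in\mathbb C\times\mathbb R\times\mathbb R^m$, where $\xi=\operatorname{re}z_2=\ell(z)$. Since $g$ is the gradient of $\frac12|z_1-1|^2$, the set $T_r$ consists of the minimizers of $|z_1-1|$ on $D_r$. It is convex, and $z_1$ takes a single value $p(r)$ on it. The set $D_r$ depends continuously on $(S,r)$, so $\{(S,r,z):z\in T_r\}$ is closed. In particular, $p$ is continuous for each $S$.

Let $F_S(r)\subset\mathbb R^m$ be the set of $y$-coordinates of points of $T_r$. With $r^*$ and $x^*$ as in the proof of Theorem 3.1, we have $T_r=\{p(r)\}\times\{r\}\times F_S(r)$ for $r\le r^*$, and $x^*\in T_r$ for $r>r^*$. Thus $T_\bullet$ has a regulated selection if and only if $F_S$ has one. By Lemma 2.1 and Proposition 2.2, the arc property holds if and only if $F_S^{(m)}$ has no empty value.

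Let $\mathcal C_N$ be the open set of cones whose base lies in the ball $|z|<N$. By Lemma 2.3, the arc property agrees on $\mathcal C_N$ with some $\Pi^0_{2m+1}$ set $P_N\subset\mathcal C$. It therefore defines the set $\bigcap_N\big(P_N\cup(\mathcal C\setminus\mathcal C_N)\big)$, which is $\Pi^0_{2m+1}$.

For the lower bound, let $P\subset2^{\mathbb N}$ be $\Pi^0_{2m+1}$ and take $(K_\alpha)$ from Lemma 2.4. Let $\Delta=\{\zeta\in\mathbb C:|\zeta-\mathrm i|\le1\}$. For $r>0$, the point of $r\Delta$ nearest to $1$ is $r(\mathrm i+\omega(r))$, where
$$\omega(r)=\frac{1-\mathrm ir}{\sqrt{1+r^2}}.$$
The map $\omega$ is continuous and injective. For $|\eta|=1$, put $Y_\alpha(\eta)=K_\alpha(r-1)$ if $\eta=\omega(r)$ with $1\le r\le2$, and $Y_\alpha(\eta)=\{0\}$ otherwise. The set $\{(\alpha,\eta,y):y\in Y_\alpha(\eta)\}$ is compact, so it is the zero set of a continuous function $\chi(\alpha,\eta,y)$ with values in $[0,1]$.

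Let $S_\alpha$ be the cone with base
$$B_\alpha=\operatorname{conv}\Big\{\big(\mathrm i+(1-\chi(\alpha,\eta,y))\eta,\ 1,\ y\big):|\eta|=1,\ y\in[0,1]^m\Big\}.$$
Uniform continuity of $\chi$ on the compact set of parameters shows that $\alpha\mapsto S_\alpha$ is continuous. The $z_1$-projection of $B_\alpha$ is $\Delta$. Each point $\mathrm i+\eta$ is extreme in $\Delta$, so the part of $B_\alpha$ above it is $\{\mathrm i+\eta\}\times\{1\}\times Y_\alpha(\eta)$.

The points of $D_r$ are $s(\zeta,1,y)$ with $0\le s\le r$ and $(\zeta,1,y)\in B_\alpha$. Since $0\in\Delta$, their first coordinates fill $r\Delta$. For $r>0$, such a point is stationary exactly when $(s/r)\zeta=\mathrm i+\omega(r)$. The right side is a nonzero extreme point of $\Delta$, which forces $s=r$. Hence
$$T_r=r\big(\{\mathrm i+\omega(r)\}\times\{1\}\times Y_\alpha(\omega(r))\big).$$
This map has a regulated selection exactly when $K_\alpha$ has one. So $g$ has the arc property on $S_\alpha$ if and only if $\alpha\in P$. ∎

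Finally, we show that some hypothesis such as pseudomonotonicity is needed for any Borel criterion.

**THEOREM 3.5.** *Fix $S$ and $e$, with $d\ge3$. The maps with the arc property form a complete analytic subset of the space of continuous maps, and also of the space of $C^\infty$ maps. The lower bound holds among maps with exactly one solution.*

*Proof.* By the proof of Lemma 2.1(a), $g$ has the arc property if and only if there is a continuous $\gamma:[0,\infty)\to S$ with $\gamma(s)\in T_{\ell(\gamma(s))}$ for all $s$ and $\gamma(j)\in T_j$ for $j=0,1,2,\dots$. These conditions are closed in $(g,\gamma)$, so the property is analytic.

Let $P\subset2^{\mathbb N}$ be analytic, and let $\Gamma_0\subset[0,1]$ be the middle-thirds Cantor set. Then $P$ is the projection of a $G_\delta$ set $G\subset2^{\mathbb N}\times\Gamma_0$ (see [9]). Put $\Gamma=\Gamma_0\cup\{\frac12\}$. Apply Lemma 2.4 with $m=1$ to the set $G$ in $\Omega=2^{\mathbb N}\times\Gamma$, obtaining blocks $K_{\alpha,c}$.

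Identify $\mathbb R^3$ with a coordinate subspace of $\mathbb R\times\mathbb R^{d-1}$. Let $M_{\alpha,c}\subset S$ be the image under $\iota$ of the union of

- the polygonal line through $(0,0,0)$, $(1,0,0)$ and $(2,c,0)$,
- the set $\{(2+t,c,y):(t,y)\in K_{\alpha,c}\}$,
- the segment from $(3,c,0)$ to $(4,0,0)$.

The sets $M_\alpha=\bigcup_{c\in\Gamma}M_{\alpha,c}$ form a compact family. Put $q=(\ell-4)^2$, and let $f_\alpha=q+\psi_\alpha$ be given by Lemma 2.5 for the family $(M_{\alpha,1/2})$.

There are $C^\infty$ functions $\chi_\alpha:\mathbb C^n\to[0,1]$, depending continuously on $\alpha$, with zero sets $M_\alpha$. To see this, let $\beta_k\ge0$ be smooth and positive exactly on the $k$th rational open ball. Let $w_k(\alpha)\in[0,1]$ be continuous and positive exactly when the closure of that ball misses $M_\alpha$, which is an open condition. Take $\chi_\alpha=\sum\varepsilon_kw_k(\alpha)\beta_k$ with sufficiently small $\varepsilon_k>0$. Now define
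$$g_\alpha=(1-\chi_\alpha)\nabla q+\chi_\alpha\nabla f_\alpha .$$

Let $x\in T_r(g_\alpha)$, and choose $x'\in M_{\alpha,1/2}$ with $\ell(x')=\min(r,4)$. Since $q$ and $f_\alpha$ are convex and agree at $x'$,
$$0\le\operatorname{re}(g_\alpha(x),x'-x)\le q(x')-q(x)-\chi_\alpha(x)\psi_\alpha(x).$$
But $x'$ minimizes $q$ on $D_r$. It follows that $\ell(x)=\min(r,4)$ and $\chi_\alpha(x)\psi_\alpha(x)=0$, so $x\in M_\alpha$. Conversely, $g_\alpha=\nabla q$ on $M_\alpha$. Therefore
$$T_r(g_\alpha)=M_\alpha\cap\{\ell=\min(r,4)\}.$$
The only solution is $4b$, and the arc property holds if and only if some path in $M_\alpha$ joins $0$ to $4b$.

If $\alpha\in P$, choose $c$ with $(\alpha,c)\in G$. A continuous selection of $K_{\alpha,c}$ gives such a path.

Conversely, any such path contains a subpath from $\{\ell=2\}$ to $\{\ell=3\}$ along which $2\le\ell\le3$. The coordinate $c$ is constant on this subpath, because $\Gamma$ is totally disconnected. The first time at which the subpath reaches $\ell=2+t$ increases with $t$, so the points reached at these times give a regulated selection of $K_{\alpha,c}$. Hence $(\alpha,c)\in G$, and $\alpha\in P$. ∎

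## References

[1] M. Baes and C. Munari, "A continuous selection for optimal portfolios under convex risk measures does not always exist", arXiv:1711.00370.

[2] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization", arXiv:2001.07999.

[3] A.L. Brown, "Set valued mappings, continuous selections, and metric projections", *J. Approx. Theory* **57** (1989), 48–68.

[4] S.-N. Chow, J. Mallet-Paret and J.A. Yorke, "Finding zeroes of maps: homotopy methods that are constructive with probability one", *Math. Comp.* **32** (1978), 887–899.

[5] B.C. Eaves, "On the basic theorem of complementarity", *Math. Programming* **1** (1971), 68–75.

[6] B. Espinoza, P. Gartside and A. Mamatelashvili, "$n$-arc connected spaces", arXiv:1209.5451.

[7] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations", *Acta Math.* **115** (1966), 271–310.

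[8] S. Karamardian, "Complementarity problems over cones with monotone and pseudomonotone maps", *J. Optimization Theory Appl.* **18** (1976), 445–454.

[9] A.S. Kechris, *Classical descriptive set theory* (Graduate Texts in Mathematics 156, Springer-Verlag, New York, 1995).

[10] C.E. Lemke, "Bimatrix equilibrium points and mathematical programming", *Management Sci.* **11** (1965), 681–689.

[11] E. Michael, "Continuous selections. I", *Ann. of Math.* **63** (1956), 361–382.

[12] Sribatsa Nanda and Sudarsan Nanda, "On stationary points and the complementarity problem", *Bull. Austral. Math. Soc.* **20** (1979), 77–86.

[13] X. Zhang and M. Pandey, "The descriptive complexity of continuous selections with prescribed Hausdorff dimension of the graph", arXiv:2611.31897.
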